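\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{a4wide}

\newenvironment{claimproof}{\begin{proof}[Proof of the claim]}{\end{proof}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lp}{\left(}
\newcommand{\rp}{\right)}
\newcommand{\N}{{\mathbb N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\Fix}{\operatorname{Fix}}

\title{A short proof of metastability for the generalized Halpern iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the rate of metastability obtained by Dumitru and
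Leu\c stean for the generalized Halpern iteration in Hilbert spaces. It rests on one identity for convex
combinations and a finite descent, and it needs neither Browder's approximating curve nor the variational
inequality of the metric projection. It also lowers the number of iterations in the rate from order
$K^6(k+1)^4$ to $12K^2(k+1)^2$, where $K$ bounds the initial data and $1/(k+1)$ is the accuracy.
\end{abstract}

\section{Introduction}

Fix a real Hilbert space $X$, a nonexpansive mapping $T:X\to X$ having a fixed point, and an anchor
$u\in X$. Given sequences $(\alpha_n)$, $(\beta_n)$, $(\delta_n)$ in $[0,1]$ with
\[
\mu_n:=1-\alpha_n-\beta_n-\delta_n\geq 0\quad\text{for all } n\in\N,
\]
the generalized Halpern iteration is
\begin{equation}\label{def-xn}
x_0\in X,\qquad x_{n+1}=\delta_nu+\alpha_nx_n+\beta_nTx_n.
\end{equation}
This is the error-free case of a scheme of Kanzow and Shehu \cite{KanShe17}. It covers the iterations of
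Halpern \cite{Hal67} and of Kim and Xu \cite{KimXu05}.

Metastability, in Tao's terminology \cite{Tao08}, is the following reformulation of the Cauchy property:
for every $k\in\N$ and every $g:\N\to\N$, some $N\in\N$ satisfies
\begin{equation}\label{meta}
\forall m,n\in[N;N+g(N)]\ \lp\norm{x_m-x_n}\leq\frac1{k+1}\rp.
\end{equation}
An upper bound on the least such $N$, as a function of $k$ and $g$, is called a rate of metastability.
Dumitru and Leu\c stean \cite[Theorem~5.1]{DumLeu26b} computed one for \eqref{def-xn} from quantitative
forms of the conditions $\norm{x_n-Tx_n}\to0$, $\sum\mu_n<\infty$, and $\sum\delta_n=\infty$.
In Section~\ref{sec-main} we prove a stronger statement (Theorem~\ref{thm-main}). Their theorem, with
exactly their rate, follows from it by a substitution (Theorem~\ref{thm-DL}).

\medskip

Proofs of such results look for an approximate fixed point $z$ near which the iterates stay for a long
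time. The earlier proofs known to us follow one of two routes. Kohlenbach and Leu\c stean \cite{KohLeu12},
K\"ornlein \cite{Kor15}, and Dumitru and Leu\c stean \cite{DumLeu26b} take $z$ on Browder's curve
$z_t=tu+(1-t)Tz_t$. They need a rate of metastability for this curve and estimates relating the curve to
$(x_n)$. Kohlenbach \cite{Koh11}, Ferreira, Leu\c stean, and Pinto \cite{FerLeuPin19}, and Dinis and Pinto
\cite{DinPin23} take $z$ almost nearest to $u$ among approximate fixed points. They then prove that convex
combinations of approximate fixed points are approximate fixed points, and use this to turn almost
minimality into an approximate variational inequality, which bounds $\langle u-z,x_n-z\rangle$.

Our observation is that almost minimality already suffices. In the recurrence for $\norm{x_n-z}^2$, the
inner product can be replaced by
\[
\norm{u-z}^2-\norm{u-x_{n+1}}^2
\]
(Lemma~\ref{lem-key}). Since $x_{n+1}$ is itself an approximate fixed point, this difference has a small
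upper bound by the very choice of $z$. So the curve, the convexity of approximate fixed point sets, and the
variational inequality can all be left out. As a by-product, the number of iterations in the rate is
quadratic in $k+1$, whereas it is quartic in \cite{Koh11,KohLeu12,Kor15,DumLeu26b}.

The ingredients are known separately, and our contribution is to combine them directly. Recurrences with
such a difference of squared distances appear, for CAT(0) spaces, in the work of Saejung \cite{Sae10} and in
\cite{KohLeu12}, where the difference is estimated through Browder's curve. The choice of $z$ (Claim~1
below) is the opening step of the quantitative projection argument of \cite{Koh11}; see also
\cite[Section~3]{FerLeuPin19}. No result from these papers is assumed in our proofs.

\medskip

\textbf{Notations.} We keep the conventions of \cite{DumLeu26b}. Thus $\N=\{0,1,\ldots\}$,
$\N^*=\{1,2,\ldots\}$, $[m;n]=\{m,\ldots,n\}$, and $\Fix(T)=\{x\in X\mid Tx=x\}$. For $f:\N\to\N$, the
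$i$th iterate of $f$ is $f^{(i)}$, while $\tilde f(n)=n+f(n)$ and $f^+(n)=\max_{i\leq n}f(i)$.

\section{A quantitative lemma}

A function $\sigma:\N\to\N$ is a Cauchy modulus of $\sum\mu_n$, and a function $\theta:\N\to\N$ is a rate
of divergence of $\sum\delta_n$, if, respectively,
\[
\sum_{j>\sigma(n)}\mu_j\leq\frac1{n+1},\qquad \sum_{j=0}^{\theta(n)}\delta_j\geq n
\qquad\text{for all } n\in\N.
\]
Because $\delta_j\leq1$, a rate of divergence satisfies
\begin{equation}\label{theta-large}
\theta(n)+1\geq n.
\end{equation}
We need the following standard finite form of Xu's lemma \cite{Xu02}; compare \cite[Lemma~5.2]{KohLeu12}.

\begin{lemma}\label{lem-Xu}
Let $\theta$ be a rate of divergence of $\sum\delta_n$, let $0<\eps<D$, and let $m\in\N$. Suppose that
$(s_n)\subseteq[0,D]$ and $(c_n)\subseteq[0,\infty)$ satisfy
\[
s_{n+1}\leq(1-\delta_n)s_n+\delta_n\eps+c_n\quad\text{for all } n\geq m.
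\]
Then $s_n\leq2\eps+\sum_{j=m}^{n-1}c_j$ for all $n\geq\theta\lp m+\ceil{\ln(D/\eps)}\rp+1$.
\end{lemma}
\begin{proof}
The hypothesis reads $s_{n+1}-\eps\leq(1-\delta_n)(s_n-\eps)+c_n$. As
$0\leq1-\delta_n\leq e^{-\delta_n}\leq1$, induction gives
\[
s_n-\eps\leq D\exp\lp-\sum_{j=m}^{n-1}\delta_j\rp+\sum_{j=m}^{n-1}c_j\quad\text{for all } n\geq m.
\]
For $n$ as in the conclusion, $n>m$ by \eqref{theta-large}, and
$\sum_{j=m}^{n-1}\delta_j\geq\sum_{j=0}^{n-1}\delta_j-m\geq\ln(D/\eps)$. So the first term on the right is
at most $\eps$.
\end{proof}

\section{Generalized Halpern iteration}

From now on, $(x_n)$ is given by \eqref{def-xn}. Choose $p\in\Fix(T)$ and $K\in\N^*$ with
\begin{equation}\label{def-K}
K\geq\max\{\norm{x_0-p},\norm{u-p},\norm{p}\},
\end{equation}
and let $B$ be the closed ball with center $p$ and radius $K$.

\begin{lemma}\label{lem-key}
The sequence $(x_n)$ lies in $B$, and for all $z\in B$ and $n\in\N$,
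\begin{equation}\label{key}
\begin{split}
\norm{x_{n+1}-z}^2\leq{}&(1-\delta_n)\norm{x_n-z}^2+\delta_n\lp\norm{u-z}^2-\norm{u-x_{n+1}}^2\rp\\
&+4K^2\mu_n+4K\norm{z-Tz}.
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
The point $x_{n+1}$ is the convex combination of $u,x_n,Tx_n,0$ with weights
$\delta_n,\alpha_n,\beta_n,\mu_n$. The ball $B$ is convex, is mapped into itself by $T$, and contains
$x_0$, $u$, and $0$. Hence it contains every $x_n$ and every $Tx_n$.

Any convex combination $v=\sum_j\lambda_jv_j$ satisfies
\[
\norm{v-z}^2+\sum_j\lambda_j\norm{v_j-v}^2=\sum_j\lambda_j\norm{v_j-z}^2,
\]
as one sees by writing $v_j-z=(v_j-v)+(v-z)$ and expanding. Take $v=x_{n+1}$ and keep, in the sum on the
left, only the term of $u$:
\[
\norm{x_{n+1}-z}^2+\delta_n\norm{u-x_{n+1}}^2\leq
\delta_n\norm{u-z}^2+\alpha_n\norm{x_n-z}^2+\beta_n\norm{Tx_n-z}^2+\mu_n\norm{z}^2.
\]
By nonexpansiveness, $\norm{Tx_n-z}-\norm{x_n-z}\leq\norm{z-Tz}$. Distances in $B$ are at most $2K$, so
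\[
\norm{Tx_n-z}^2\leq\norm{x_n-z}^2+4K\norm{z-Tz}\qquad\text{and}\qquad\norm{z}^2\leq4K^2.
\]
Since $\alpha_n+\beta_n\leq1-\delta_n$ and $\beta_n\leq1$, we arrive at \eqref{key}.
\end{proof}

\section{Main results}\label{sec-main}

A function $\Psi:\N\to\N$ is a rate of $T$-asymptotic regularity of $(x_n)$ if
$\norm{x_n-Tx_n}\leq\frac1{r+1}$ whenever $r\in\N$ and $n\geq\Psi(r)$. None of the functions
$\Psi,\sigma,\theta,g$ below is required to be monotone.

\begin{theorem}\label{thm-main}
Suppose that
\begin{enumerate}
\item $\Psi$ is a rate of $T$-asymptotic regularity of $(x_n)$;
\item $\sigma$ is a Cauchy modulus of $\sum\mu_n$;
\item $\theta$ is a rate of divergence of $\sum\delta_n$;
\item $K\in\N^*$ satisfies \eqref{def-K} for some $p\in\Fix(T)$.
\end{enumerate}
Given $k\in\N$ and $g:\N\to\N$, put $J=12K^2(k+1)^2$ and define $A,S,F:\N\to\N$ by
\begin{align*}
A(r)&=\max\{\Psi(r)-1,\ \sigma(8J-1)+1\},\\
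S(r)&=\theta\lp A(r)+\ceil{\ln(4J)}\rp+1,\\
F(r)&=8J\lp\tilde g(S(r))-A(r)\rp.
\end{align*}
If $r_0,\ldots,r_J\in\N$ satisfy $r_{i+1}\geq F(r_i)$ for all $i<J$, then \eqref{meta} holds with
$N=S(r_i)$ for some $i<J$. In particular, $(x_n)$ is Cauchy and has the rate of metastability
\[
\Phi(k,g)=\max_{i<J}S\lp F^{(i)}(0)\rp.
\]
\end{theorem}
\begin{proof}
By \eqref{theta-large}, $S(r)>A(r)$, so $F$ does take values in $\N$. Put
\[
\eps=\frac{K^2}{J}=\frac1{12(k+1)^2},\qquad
Z_i=\left\{z\in B\ \middle|\ \norm{z-Tz}\leq\frac1{r_i+1}\right\}\quad(i\leq J).
\]

\textbf{Claim 1:} There are $i<J$ and $z\in Z_{i+1}$ such that $\norm{u-z}^2-\norm{u-y}^2\leq\eps$ for all
$y\in Z_i$.
\begin{claimproof}
Otherwise, starting from $z_J=p\in Z_J$, we can choose $z_i\in Z_i$ for $i=J-1,\ldots,0$ with
$\norm{u-z_i}^2<\norm{u-z_{i+1}}^2-\eps$. Then $\norm{u-z_0}^2<K^2-J\eps=0$, which is absurd.
\end{claimproof}

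Fix such $i$ and $z$, and let $m=A(r_i)$ and $N=S(r_i)$.

\medskip

\textbf{Claim 2:} $\norm{x_n-z}\leq\frac1{2(k+1)}$ for all $n\in[N;N+g(N)]$.
\begin{claimproof}
If $n\geq m$, then $n+1\geq\Psi(r_i)$, so $x_{n+1}\in Z_i$. By \eqref{key} and Claim~1 with $y=x_{n+1}$,
\[
\norm{x_{n+1}-z}^2\leq(1-\delta_n)\norm{x_n-z}^2+\delta_n\eps+4K^2\mu_n+\frac{4K}{r_{i+1}+1}.
\]
Now let $n\in[N;N+g(N)]$. Lemma~\ref{lem-Xu} with $D=4K^2=4J\eps$ gives
\[
\norm{x_n-z}^2\leq2\eps+4K^2\sum_{j=m}^{n-1}\mu_j+\frac{4K(n-m)}{r_{i+1}+1}
\leq2\eps+\frac{4K^2}{8J}+\frac{4K}{8J}\leq3\eps=\frac1{4(k+1)^2},
\]
where the second inequality uses $m>\sigma(8J-1)$ and $8J(n-m)\leq F(r_i)\leq r_{i+1}$.
\end{claimproof}

Claim~2 and the triangle inequality yield \eqref{meta}. For the last assertion, take $r_i=F^{(i)}(0)$.
\end{proof}

The next statement is \cite[Theorem~5.1]{DumLeu26b}. It corresponds to another choice of the numbers $r_i$,
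so its proof only matches notation.

\begin{theorem}[Dumitru and Leu\c stean]\label{thm-DL}
Let $\Psi,\sigma,\theta,K$ be as in Theorem~\ref{thm-main}, let $M\in\N$ be an upper bound of $\sum\mu_n$,
and put $K_p=(1+M)K$. For $r,n\in\N$ and $h:\N\to\N$, let
\begin{align*}
\Omega_r(n)&=\Psi(6K_p(r+1)(n+1)-1),\\
\psi_r(n)&=\max\{\Omega_r(12n+11)-1,\ \sigma(24K_p^2(n+1)-1)+1\},\\
\Theta_r(n)&=\theta\lp\psi_r(n)+\ceil{\ln(12K_p^2(n+1))}\rp+1,\\
\Gamma_r(n,h)&=3(n+1)\lp\Theta_r(n)+h(\Theta_r(n))-\psi_r(n)\rp.
\end{align*}
For $k\in\N$ and $g:\N\to\N$, let
\begin{align*}
l&=4(k+1)^2-1, & k_0&=192K_p(K_p+2)(k+1)^2-1,\\
f(n)&=\max\{12K_p^2\Gamma_n(l,g)-n-1,\ 0\}, & f^*(n)&=f(n+k_0)+k_0,\\
\Pi^*&=\widetilde{f^*}^{\lp4K_p^2(k_0+1)^2\rp}(0)+k_0, &
\Lambda&=\max\{\psi_r(l)\mid k_0\leq r\leq\Pi^*\}.
\end{align*}
Then $(x_n)$ is Cauchy and has the rate of metastability
\[
\Sigma(k,g)=\theta^+\lp\Lambda+\ceil{\ln\lp48K_p^2(k+1)^2\rp}\rp+1.
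\]
\end{theorem}
\begin{proof}
We use Theorem~\ref{thm-main} with $K_p$ in place of $K$, so that $J=12K_p^2(k+1)^2=3K_p^2(l+1)$. With
$\rho(r)=72K_p(l+1)(r+1)-1\geq r$, the definitions say that
\[
\psi_r(l)=A(\rho(r)),\qquad\Theta_r(l)=S(\rho(r)),\qquad12K_p^2\Gamma_r(l,g)=\tfrac32F(\rho(r)).
\]
The sequence $q_i=\widetilde{f^*}^{(i)}(0)+k_0$ increases from $q_0=k_0\geq1$, and
\[
\rho(q_{i+1})\geq q_{i+1}=q_i+f(q_i)+k_0\geq12K_p^2\Gamma_{q_i}(l,g)\geq F(\rho(q_i)).
\]
So we may take $r_i=\rho(q_i)$, and \eqref{meta} holds with $N=\Theta_{q_i}(l)$ for some $i<J$. Since
$J\leq4K_p^2(k_0+1)^2$, we have $k_0\leq q_i\leq\Pi^*$. Therefore $\psi_{q_i}(l)\leq\Lambda$ and
$N\leq\Sigma(k,g)$.
\end{proof}

The proof shows that the exponent $4K_p^2(k_0+1)^2=147456\,K_p^4(K_p+2)^2(k+1)^4$ in $\Pi^*$ can be
replaced by $12K_p^2(k+1)^2$, and that the factor $1+M$ in $K_p$ can be dropped. Either $\Phi$ or $\Sigma$
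can be combined with the rates of $T$-asymptotic regularity from \cite{DumLeu26a}, or transferred to the
inexact iteration, as in \cite[Theorems~5.3 and~5.4]{DumLeu26b}.

\begin{remark}
Theorem~\ref{thm-main} locates $N$ in a list of $12K^2(k+1)^2$ numbers that depends only on
$k,g,K,\Psi,\sigma,\theta$. Up to a constant factor, no shorter list works in general. To see this, we
adapt the rotation example of Avigad and Rute \cite[Section~6]{AviRut15}.

Let $g(n)=n+1$, $\alpha_n=0$, $\delta_n=\frac1{n+2}$, and $\beta_n=1-\delta_n$. Given
$N_1,\ldots,N_d\in\N$, view $X=\mathbb C^d$ as a real Hilbert space, and let $T$ multiply the $j$th
coordinate by $\omega_j=\exp\lp\pi\sqrt{-1}/(N_j+1)\rp$. Take $p=0$ and
$x_0=u=\frac K{\sqrt d}(1,\ldots,1)$. Then $x_n=\frac1{n+1}\sum_{t=0}^nT^tu$ and
$\norm{x_n-Tx_n}\leq\frac{2K}{n+1}$, so $\Psi,\sigma,\theta$ can be fixed independently of $d$ and the
$N_j$. The $j$th coordinate of $x_n$ is
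\[
\frac K{\sqrt d}\cdot\frac{1-\omega_j^{n+1}}{(n+1)(1-\omega_j)}.
\]
It has modulus at least $\frac{2K}{\pi\sqrt d}$ for $n=N_j$ and vanishes for $n=N_j+g(N_j)$. Hence, if
$d<\frac4{\pi^2}K^2(k+1)^2$, then none of $N_1,\ldots,N_d$ satisfies \eqref{meta}.
\end{remark}

\subsection{Convergence results}

Theorem~\ref{thm-main} contains the convergence result \cite[Theorem~5.5]{DumLeu26b}. Inequality
\eqref{key} also shows that the limit is the one familiar from the classical Halpern iteration.

\begin{theorem}
If $\norm{x_n-Tx_n}\to0$, $\sum\mu_n<\infty$, and $\sum\delta_n=\infty$, then $(x_n)$ converges to the
fixed point of $T$ nearest to $u$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm-main} shows that $(x_n)$ has a limit $x$, and $Tx=x$ by continuity. Let $p\in\Fix(T)$ be
arbitrary, choose $K$ as in \eqref{def-K}, and put $s_n=\norm{x_n-p}^2$. With $z=p$, \eqref{key} becomes
\[
s_{n+1}\leq s_n-\delta_nb_n+4K^2\mu_n,\qquad\text{where } b_n=s_n+\norm{u-x_{n+1}}^2-\norm{u-p}^2.
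\]
The sequence $(b_n)$ converges, and a positive limit would force $s_n\to-\infty$. Hence
$\norm{x-p}^2+\norm{u-x}^2\leq\norm{u-p}^2$, so $\norm{u-x}<\norm{u-p}$ unless $p=x$.
\end{proof}

\end{document}
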